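# Choosing the Local Loss in Operator Models: A Tight Trade-off between Size and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn a weighted automaton by minimizing a loss defined on a finite block of its Hankel matrix. Balle, Quattoni and Carreras showed that a suitable block can be chosen from a random sample, at a cost that depends on a conditioning parameter. We determine the cost of removing this parameter when the model only needs to be accurate on most of the sampling distribution. Let the target have rank $r$ and the strings have length at most $L\le r$. If the block is chosen after $t$ rounds of queries, then a budget of $r^{\Theta(\log L/(t+1))}$ strings is necessary and sufficient, for all $t$ up to a constant times $\log L$. Thus a local loss chosen from the sample alone needs quasi-polynomial size, and a polynomial budget needs $\Theta(\log L)$ rounds. The lower bound is unconditional, and covers every method that produces a polynomial-size automaton whose operators are linear in the Hankel blocks. Under cryptographic assumptions, a similar bound holds in squared loss for arbitrary weighted automata over two letters.

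## 1. Introduction

Spectral algorithms for sequence models work in two steps. They choose finite sets of prefixes and suffixes, and then recover operators from the values of the target on their concatenations (Hsu et al., 2009). Balle et al. (2012) interpreted the second step as the minimization of a *local loss*, and asked how that loss should be chosen. Their Random Basis algorithm cuts each sample string at a random position. It finds a block of full rank once the sample is large in terms of a parameter $\eta$, which depends on the target $f$ and the sampling distribution $\mathcal D$.

Some such parameter is needed for exact recovery, since part of the target may be visible only on rare strings. One might hope that it disappears if the model need only be correct on most of $\mathcal D$. Later work on choosing the block from a sample leaves this question unresolved. Denis et al. (2016) showed that large blocks do not harm the concentration of empirical Hankel matrices. Quattoni et al. (2017) described the choice of a small, informative, sample-dependent basis as an open problem, and gave an algorithm that is optimal under a non-degeneracy assumption. Kakade et al. (2023) showed that random bases work for distributions of high *fidelity*, which is another conditioning parameter.

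Adaptive algorithms need no such parameter (Beimel et al., 2000), but they enlarge the block one state at a time. For exact learning of deterministic automata, Balcázar et al. (1994) proved that this process cannot be parallelized much. We know of no corresponding lower bound for choosing a block that is accurate under $\mathcal D$.

Our first contribution is such a bound. Without queries, every rule for choosing the local loss needs $r^{\Omega(\log L)}$ prefixes or suffixes. With $t$ rounds of queries, the budget must still be $r^{\Omega(\log L/(t+1))}$. Below this threshold, the resulting model predicts a $\pm1$ label essentially no better than a coin. The rule may use unlimited examples and computation, and all Hankel entries are exact.

Our second contribution is a matching rule, which splices pieces of several examples together. It uses the cross interpolation formula for tensor trains (Oseledets & Tyrtyshnikov, 2010) on a balanced tree, as in Ballani et al. (2013) and Savostyanov (2014). What we add is the distribution-free analysis and the trade-off with rounds.

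The unconditional lower bound uses an alphabet of polynomial size and the linear way in which spectral methods form their operators. Our third contribution removes both features, for squared loss, under cryptographic assumptions.

## 2. Weighted Automata and Local Losses

### 2.1. Preliminaries and Notation

Let $\Sigma$ be an alphabet of size $m$, and let $\lambda$ be the empty string. A *weighted automaton* (WA) $A=\langle\alpha_1^\top,\alpha_\infty,\{A_a\}\rangle$ computes $f_A(x)=\alpha_1^\top A_x\alpha_\infty$, where $A_x=A_{x_1}\cdots A_{x_{|x|}}$. The *rank* of $f:\Sigma^*\to\mathbb R$ is the rank of the matrix $(f(uv))_{u,v\in\Sigma^*}$. It equals the least number of states of a WA for $f$ (see Beimel et al., 2000).

Finite sets $\mathcal U,\mathcal V\subset\Sigma^*$ define the sub-blocks
$$H(u,v)=f(uv),\qquad H_a(u,v)=f(uav)\qquad(u\in\mathcal U,\ v\in\mathcal V).$$
Any WA for $f$ gives factorizations $H_a=PA_aS$ in which $P$ and $S$ do not depend on $a$. We write $M^+$ for the pseudo-inverse of $M$. Logarithms are in base two.

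### 2.2. Automata Read from a Sub-block

We say that a WA $B$ is *read from* $(\mathcal U,\mathcal V)$ if there is a linear map $\Phi$ with $B_a=\Phi(H_a)$ for all $a\in\Sigma$. The map $\Phi$ and the initial and final vectors are unrestricted. They may depend on the data, or even on the whole target.

This covers the three methods studied by Balle et al. (2012). The SVD method sets $B_a=(HX)^+H_aX$, where $X$ consists of leading right singular vectors of $H$. Their non-convex problem (SO) optimizes over $X$, and its least-norm optimal operators have the same form. Their convex problem (CO) minimizes
$$\|B_\Sigma\|_*+\tau\|HB_\Sigma-H_\Sigma\|_F^2,$$
where $B_\Sigma$ and $H_\Sigma$ are the horizontal concatenations of the $B_a$ and the $H_a$.

**Lemma 1.** *Let $f$ have rank at most $r$. For every choice of the number of states or of $\tau$, the function learned by each of these methods is computed by a WA with at most $r+1$ states that is read from $(\mathcal U,\mathcal V)$.*

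*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of $H_\Sigma$. Replacing $B_\Sigma$ by $B_\Sigma\Pi$ increases neither the quadratic term of (CO) nor any singular value. Unless $B_\Sigma=B_\Sigma\Pi$, it decreases the Frobenius norm, and hence some singular value. So every minimizer has the form $WH_\Sigma$.

In all three methods, therefore, $B_a=WH_aX=WPA_aSX$ for some $W$ and $X$. The columns of $WP$ and the final vector span an invariant subspace of dimension at most $r+1$. Restrict $B$ to this subspace. $\square$

### 2.3. Rules for Choosing the Sub-block

A *$(t,q)$-rule* receives a sample from $\mathcal D$ labelled by $f$. It then evaluates $f$ on $t$ successive batches of at most $q$ strings, where each batch may depend on earlier answers. Finally, it returns $(\mathcal U,\mathcal V)$ with $|\mathcal U|,|\mathcal V|\le q$. It may be randomized, and its sample size and running time are not limited. The entries of the returned sub-blocks are then supplied for free. Random Basis is a rule with $t=0$.

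A small example shows what can go wrong. Let $\Sigma=\{1,\dots,m\}$, let $\mathcal D$ be uniform on the strings $aaa$, and set
$$f(abc)=\frac1a+\frac1c-\frac{b}{ac},\tag{1}$$
with $f=0$ on other lengths. The rank is at most six, and $f(abb)=f(bba)=1/b$.

Suppose $\mathcal U$ and $\mathcal V$ consist of prefixes and suffixes of examples. Then every entry of $H_a$ is an affine function of $a$. For any $B$ read from this block, $f_B(aaa)$ is a polynomial of degree at most three in $a$. It equals $f(aaa)=1/a$ for at most four letters, however large the sample is.

Strings assembled from more pieces would expose the term $1/a$. The next section shows that logarithmically many pieces always suffice.

## 3. Choosing a Local Loss via Splicing

Let $\mathcal D$ be supported on strings of length at most $L\ge2$. Put $h=\lceil\log L\rceil$ and $L'=2^h$. Repeatedly halving $(0,L']$ gives fewer than $4L$ dyadic intervals of positions. Those of length at least two form $h$ levels. Write $x_I$ for the possibly empty part of $x$ in the positions $I$, and let $\mathcal W_I=\{x^1_I,\dots,x^N_I\}$.

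> **Algorithm 1** Recursive Splicing
>
> **Input:** strings $x^1,\dots,x^N$ and an integer $k$
> **Output:** prefixes $\mathcal U$ and suffixes $\mathcal V$
>
> 1. Set $\mathcal U_0=\mathcal V_{L'}=\{\lambda\}$. Divide the levels, from the top, into $\lceil h/k\rceil$ groups of at most $k$ consecutive levels.
> 2. For each interval $(b,b']$ with midpoint $c$, level by level:
>    - Form $\bar{\mathcal U}_c=\mathcal U_b\mathcal W_{(b,c]}$ and $\bar{\mathcal V}_c=\mathcal W_{(c,b']}\mathcal V_{b'}$.
>    - In the last group, set $(\mathcal U_c,\mathcal V_c)=(\bar{\mathcal U}_c,\bar{\mathcal V}_c)$.
>    - In other groups, *prune*: keep subsets $\mathcal U_c,\mathcal V_c$ of size at most $r$ whose Hankel block has the same rank as that of $(\bar{\mathcal U}_c,\bar{\mathcal V}_c)$.
> 3. Return $\mathcal U=\bigcup_c\mathcal U_c$ and $\mathcal V=\bigcup_c\mathcal V_c$.

**Theorem 2.** *Let $f$ have rank at most $r$, and let $k=\lceil h/(t+1)\rceil$. Algorithm 1 is a $(t,q)$-rule with $q=2Lr^2N^{2k}$. One can read from its output a WA $B$ with at most $r(L+1)$ states such that, in expectation over the sample,*
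$$\mathbb P_{x\sim\mathcal D}[f_B(x)\ne f(x)]\le\frac{4Lr^2}{N+1}.$$

*Proof.* At the start of a group, all existing sets have size at most $r$. Running the group without pruning produces sets of size at most $rN^k$, which contain the sets formed with pruning. So one batch of at most $L'(rN^k)^2$ evaluations suffices for the group. At most $t$ groups need a batch, and $|\mathcal U|,|\mathcal V|\le L'rN^k$.

Fix a minimal WA $A$ for $f$. Call $x$ *typical* if, for every dyadic $I$,
$$A_{x_I}\in\operatorname{span}\{A_w:w\in\mathcal W_I\}.$$
Among $N+1$ vectors in dimension $r^2$, at most $r^2$ lie outside the span of the others. By exchangeability and a union bound, a fresh string is atypical with probability at most $4Lr^2/(N+1)$.

For $I=(b,b']$, let $G_I(w)=(f(uwv))_{u\in\mathcal U_b,v\in\mathcal V_{b'}}$. This matrix is linear in $A_w$. Let $I',I''$ be the halves of $I$, and let $H^c$ be the block on $(\mathcal U_c,\mathcal V_c)$ at its midpoint. The block $\bar H$ on $(\bar{\mathcal U}_c,\bar{\mathcal V}_c)$ has the same rank as $H^c$, so $\bar H=\bar H(:,\mathcal V_c)(H^c)^+\bar H(\mathcal U_c,:)$. That is,
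$$G_I(w'w'')=G_{I'}(w')\,(H^c)^+\,G_{I''}(w'')\tag{2}$$
for $w'\in\mathcal W_{I'}$ and $w''\in\mathcal W_{I''}$. Both sides are bilinear in $(A_{w'},A_{w''})$. Hence (2) also holds for the pieces of any typical string.

Factor $(H^c)^+=Y_cX_c$ with inner dimension at most $r$, and set $X_0=Y_{L'}=1$. For $z\in\Sigma\cup\{\lambda\}$, put $T_c(z)=X_{c-1}G_{(c-1,c]}(z)Y_c$. Applying (2) recursively gives, for typical $x$,
$$f(x)=T_1(x_{(0,1]})\cdots T_{L'}(x_{(L'-1,L']}).$$
This product is computed by a WA with layers $0,\dots,L$. Letter $a$ leads from layer $c-1$ to layer $c$ through $T_c(a)$, and the final vector on layer $c$ is $T_{c+1}(\lambda)\cdots T_{L'}(\lambda)$. Each $T_c(a)$ is linear in $H_a$. $\square$

## 4. A Matching Lower Bound

For $r\ge L$ and constant error, Theorem 2 gives $q=r^{O(1+\log L/(t+1))}$. Our main result shows that this exponent has the right order.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. For all sufficiently large $L$ and all $r\ge L$, there are an alphabet of size $r^{10}$, a distribution $\mathcal D$ on strings of length at most $L$, and a random target $f$ of rank at most $r$ with values $\pm1$ on the support of $\mathcal D$. For every $(t,q)$-rule with*
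$$t+1\le c_0\log L,\qquad q\le r^{c_0\log L/(t+1)},$$
*with probability at least $1-1/r$, every WA $B$ with at most $r^3$ states that is read from the rule's output satisfies*
$$\mathbb P_{x\sim\mathcal D}[f_B(x)f(x)>0]\le\tfrac12+O(L^{-1/40}).$$

The bound $r^3$ accommodates Lemma 1 and Theorem 2. The same proof handles any fixed power of $r$, with a larger polynomial alphabet and a smaller $c_0$.

The hypotheses of Theorem 5 of Balle et al. (2012) offer no escape. Our target is supported on a single length, so rescaling a minimal WA makes its operators contractions, as that theorem requires. For a given sample size, mixing a sufficiently small multiple of a full-support distribution into $\mathcal D$ changes the conclusions negligibly.

### 4.1. The Target

We iterate example (1), with matrices in place of numbers. If $Z=M^{-1}$, then
$$X+Y-XMY=Z\quad\text{whenever }X=Z\text{ or }Y=Z.$$
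This is a step of Newton's iteration for the inverse (Schulz, 1933) with two separate approximations. When one is correct, the other has no effect on the result. We arrange these steps in a tree, and use random equality tests to make it hard to corrupt both inputs of a step.

Set
$$d=\lfloor\tfrac1{20}\log L\rfloor-1,\quad \ell=2^{d+1}-1,\quad n=\ell^3,\quad Q=\lceil\sqrt r\rceil,\quad m=r^{10}.$$
Note that $\ell\le r^{1/20}$ and $\ell=\Theta(L^{1/20})$. Let $\mathcal D$ be uniform on $\{a^\ell:a\in\Sigma\}$.

Give each letter an independent uniform vector $\sigma(a)\in\{\pm1\}^n$. Let $M_a$ be the matrix indexed by $\{0,\dots,n\}$ with ones on the diagonal, $M_a(k-1,k)=-\sigma_k(a)$, and zeros elsewhere. Its inverse $Z_a$ is upper triangular, with
$$Z_a(k,k')=\sigma_{k+1}(a)\cdots\sigma_{k'}(a)\qquad(k\le k').$$

Identify the positions $1,\dots,\ell$ with the nodes of a complete binary tree of depth $d$, so that each node lies between its two subtrees. The root has depth zero. The children of an internal node $i$ are $i^-$ and $i^+$.

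*Link* $e$ joins positions $e$ and $e+1$. It is a *seam* of $x\in\Sigma^\ell$ if $x_e\ne x_{e+1}$. An internal node $i$ owns the links $E_i=\{i-1,i\}$. Let $\bar E_i$ be the set of links with both ends in the subtree of $i$.

For every depth $0\le j<d$ and link $e$, draw an independent uniformly random function $h_{j,e}:\Sigma\to\{1,\dots,Q\}$. Define the *gates* and their products by
$$g_{j,e}=\mathbf 1[h_{j,e}(x_e)=h_{j,e}(x_{e+1})],\qquad \chi_j(E)=\prod_{e\in E}g_{j,e}.$$
At a leaf, let $F_i=Z_{x_i}$. At an internal node of depth $j$, let
$$F_i=\chi_j(E_i)\Big(\chi_j(\bar E_{i^+})F_{i^-}+\chi_j(\bar E_{i^-})F_{i^+}-F_{i^-}M_{x_i}F_{i^+}\Big).\tag{3}$$
The target is $f(x)=F_{\mathrm{root}}(0,n)$ on $\Sigma^\ell$, and zero on other lengths.

Every link has $d$ gates, but each term of (3) uses only one of them. This is why the rank grows like $dQ$ rather than $Q^d$.

**Lemma 4.** *For every position $i$, $f(x)$ is a sum of at most $d+2$ terms of the form*
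$$g\,g'\;p(x_1\cdots x_{i-1})^\top\,Y\,p'(x_{i+1}\cdots x_\ell).$$
*Here $g$ and $g'$ are gates on links $i-1$ and $i$, or equal $1$, and $p,p'$ take values in $\mathbb R^{n+1}$. The matrix $Y$ is either the identity or the matrix at position $i$, namely $Z_{x_i}$ at a leaf and $M_{x_i}$ otherwise. Consequently, $\operatorname{rank}(f)\le r$.*

*Proof.* Unfold (3) along the path from the root to $i$. At each proper ancestor, group the two summands containing the child on the path. They give that child's matrix multiplied, on one side, by a matrix depending only on letters on that side. The third summand starts one new term, with $Y$ equal to the identity.

A leaf contributes one term, and an internal node contributes three. So there are at most $d+2$ terms. The gates collected in any one term lie on distinct links, and those not adjacent to $i$ can be absorbed into $p$ or $p'$.

Across the cut after position $i$, the gate $g'$ has rank at most $Q$. Each term thus has rank at most $Q(n+1)$. Summing over cuts gives
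$$\operatorname{rank}(f)\le(\ell+1)(d+2)Q(n+1)=O(r^{3/4}).\qquad\square$$

### 4.2. Hiding the Leaves

We will compare evaluations of (3) on the same string with different gates. In all of them, gates take values in $\{0,1\}$ and equal $1$ on links that are not seams. We may also *mark* one leaf, in which case an evaluation is allowed to *erase* it by replacing its matrix with zero. The *defects* of a subtree are its seams and its marked leaf, if it has one.

**Lemma 5.** *Let node $i$ have depth $j$.*

1. *If its subtree has no defects, then $F_i=Z_{x_i}$.*
2. *If some link in $\bar E_i$ has gate $0$ at every depth at least $j$, then $F_i=0$.*
3. *If its subtree has at most $k$ defects and $j+k\le d$, then $F_i$ is the same in all evaluations whose gates agree at depths less than $j+k$.*

*Proof.* Fact (1) follows by induction from $Z+Z-ZMZ=Z$.

For fact (2), if the link is in $E_i$, the leading factor of (3) vanishes. If it is in $\bar E_{i^-}$, then $\chi_j(\bar E_{i^-})=0$, and $F_{i^-}=0$ by induction. All three summands vanish. The remaining case is symmetric.

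We prove fact (3) by induction on $k$. The case $k=0$ is fact (1). If $k\ge1$, then $i$ is internal. If each child's subtree has at most $k-1$ defects, apply the induction hypothesis to both children.

Otherwise all $k$ defects lie in the subtree of one child, say $i^-$. Then $E_i\cup\bar E_{i^+}$ contains no seam, and $F_{i^+}=Z_{x_i}$. The first and third summands of (3) cancel, leaving
$$F_i=\chi_j(\bar E_{i^-})Z_{x_i}.$$
This involves only gates of depth $j$. The case of $i^+$ is symmetric. $\square$

In particular, $f(a^\ell)=\sigma_1(a)\cdots\sigma_n(a)$. Labelled examples therefore reveal nothing about the hash functions.

Call a seam *$j$-lucky* if at least one of its gates of depth at least $j$ equals $1$. Let $f^{[k]}$ be the function obtained by replacing every gate of depth at least $k$ with the exact test $\mathbf 1[x_e=x_{e+1}]$. It uses only the hash functions of depth less than $k$.

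**Lemma 6.** *Suppose $x$ has at most $\gamma$ seams that are $j$-lucky. If $j+\gamma\le d$, then $f(x)=f^{[j+\gamma]}(x)$. If $j+\gamma<d$, then erasing any one leaf does not change $f(x)$.*

*Proof.* Consider a node of depth $j$. If its subtree contains a seam that is not $j$-lucky, its matrix is zero in all the evaluations concerned, by Lemma 5(2). Otherwise its subtree has at most $\gamma$ seams. Apply Lemma 5(3), with $k=\gamma$ for the first claim and $k=\gamma+1$ for the second. The evaluations thus agree at depth $j$, and they compute the shallower nodes in the same way. $\square$

We also need to know that a model which cannot see the leaves cannot predict the label. Let $\psi(a)\in\mathbb R^J$ list all products
$$\mathbf 1[h_{j,i-1}(a)=y]\cdot\mathbf 1[h_{j',i}(a)=y']\cdot\sigma_k(a),$$
where any of the three factors may be omitted. Then $J\le\ell(dQ+1)^2(n+1)\le r^2$.

**Lemma 7.** *Fix the hash functions. With probability at least $1-r^{-2}$ over $\sigma$, every WA $B$ with at most $r^3$ states and operators of the form $B_a=\sum_{k=1}^J\psi_k(a)C_k$ satisfies*
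$$\mathbb P_{x\sim\mathcal D}[f_B(x)f(x)>0]\le\tfrac12+\ell^{-1/2}+r^{-1/4}.$$

The reason is that $f_B(a^\ell)$ has degree at most $\ell$ in $\sigma(a)$, whereas the label is a parity of $\ell^3$ bits. The proof is in Appendix A.1.

### 4.3. Proof of Theorem 3

Take $c_0=1/1500$, and put $\Delta=d/(t+1)$. For large $L$ we have $d\ge(\log L)/25$, so the hypotheses give $\Delta\ge60$ and $q\le r^{\Delta/10}$. Let $\gamma=\lfloor(d-1)/(t+1)\rfloor$. Then $(t+1)\gamma<d$ and $\gamma+1\ge\Delta$.

Fix $x$ and $j$. Each seam is $j$-lucky with probability at most $d/Q$, independently of the others. The probability of more than $\gamma$ such seams is at most
$$(\ell d/Q)^{\gamma+1}\le r^{-0.4\Delta}.\tag{4}$$

Run the rule in a simulation that answers batch $s$ using $f^{[s\gamma]}$. For $s\le t$, the strings of *stage* $s$ are those in batch $s$. The strings of stage $t+1$ are those in $\mathcal U\Sigma\mathcal V$, where $(\mathcal U,\mathcal V)$ is the simulated output. We ignore strings whose length is not $\ell$.

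The strings of stage $s$ are independent of all hash functions of depth at least $(s-1)\gamma$. Let $\mathcal E$ be the event that, for every $s$, each string of stage $s$ has at most $\gamma$ seams that are $(s-1)\gamma$-lucky. There are at most $tq+mq^2\le2mq^2$ strings in total. By (4),
$$\mathbb P[\text{not }\mathcal E]\le2r^{10+0.2\Delta-0.4\Delta}\le2r^{-2}.$$

On $\mathcal E$, the first claim of Lemma 6 shows that every simulated answer is correct. The real run, with the same sample and coins, therefore returns the same $(\mathcal U,\mathcal V)$.

Now fix $u\in\mathcal U$ and $v\in\mathcal V$ with $|u|+|v|=\ell-1$, and let $i=|u|+1$. If $i$ is internal, Lemma 4 expresses $a\mapsto f(uav)$ as a linear function of $\psi(a)$. If $i$ is a leaf, the second claim of Lemma 6 lets us erase it, for every $a$. This deletes the terms with $Y=Z_a$ in Lemma 4, and the remaining terms are linear in $\psi(a)$. All other entries of $H_a$ are zero.

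Thus $H_a$ is a linear function of $\psi(a)$, and so is $\Phi(H_a)$ for every linear $\Phi$. Lemma 7 gives the claimed bound, with total failure probability at most $3r^{-2}\le1/r$. $\square$

## 5. Binary Alphabets and Arbitrary Hypotheses

The distribution in Theorem 3 is easy for a learner that abandons the local loss. Since $\ell$ is odd, the one-state WA with $B_a=f(a^\ell)$ fits it exactly by memorizing the alphabet. We now show that, for efficient learners, the need for adaptivity persists over two letters and for any way of producing a WA.

We assume that for some $0<\beta\le1$ and every large security parameter $\kappa$, there are:

- a weak pseudorandom function $\varphi_K:\{0,1\}^\kappa\to\{\pm1\}$, computed for each key by a circuit of depth $O(\log\kappa)$;
- a signature scheme that is existentially unforgeable under chosen-message attack.

Both run in polynomial time, and circuits of size $2^{\kappa^\beta}$ break them with advantage at most $2^{-\kappa^\beta}$. Breaking $\varphi$ means distinguishing examples $(z,\varphi_K(z))$, with $z$ uniform, from uniformly labelled examples. Such primitives follow, for example, from subexponential hardness of the decisional Diffie–Hellman problem (see Naor & Reingold, 2004).

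**Theorem 8.** *Under this assumption there is $c_1>0$ such that the following holds for infinitely many $L$. There is a random pair $(f,\mathcal D)$ in which $\mathcal D$ is supported on $\{0,1\}^L$, and $f$ has rank $L^{O(1)}$ and values $\pm1$ on the support. Consider any learner that runs in time $2^{L^{c_1}}$, draws labelled examples, and evaluates $f$ on at most $L^{c_1\log L/t}$ strings in $t$ batches, where $1\le t\le c_1\log L$. If it outputs a WA $B$ with rational weights, then with probability $1-o(1)$,*
$$\mathbb E_{x\sim\mathcal D}\big[(f_B(x)-f(x))^2\big]\ge1-o(1).$$

The zero function has loss $1$, and the target has loss $0$. The proof, in Appendix A.2, combines (3) with two classical ideas. Signatures neutralize membership queries (Angluin & Kharitonov, 1995), and repeated inputs let an automaton simulate a branching program (Pitt & Warmuth, 1990; Kearns & Valiant, 1994). Secret checks that repeated inputs agree also appear in Garg et al. (2013).

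## 6. Conclusion

We have shown that: (1) without a conditioning parameter, a local loss chosen from the sample alone needs size $r^{\Theta(\log L)}$; (2) $t$ rounds of queries reduce the budget to $r^{\Theta(\log L/(t+1))}$; and (3) under cryptographic assumptions, polynomial-time learners that output any WA need $\Omega(\log L)$ rounds to achieve nontrivial squared loss.

The tight bounds are stated for $r\ge L$ and exact evaluations. As in Theorem 5 of Balle et al. (2012), $\mathcal D$ is chosen separately from $f$. Our lower bounds do not address the special case of a stochastic language with $\mathcal D=f$. We also do not claim that Theorem 8 is tight, because Theorem 2 controls the probability of an error and not its magnitude.

## A. Technical Proofs

### A.1. Proof of Lemma 7

We use the following consequence of a theorem of Warren (1968).

**Theorem 9** (Goldberg & Jerrum, 1995). *A list of $M\ge p$ real polynomials in $p$ variables, each of degree at most $\delta\ge1$, takes at most $(8e\delta M/p)^p$ sign patterns in $\{-1,0,1\}^M$.*

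*Claim 1: A polynomial $P$ of degree at most $\ell$ has the same strict sign as $\pi(\sigma)=\sigma_1\cdots\sigma_n$ on at most a fraction $\frac12+\ell^{-1/2}$ of $\{\pm1\}^n$.*

This is due to Aspnes et al. (1994), and we recall their argument. Let $w=\lfloor(n-\ell-1)/2\rfloor$. Suppose the set where $P\pi\le0$ has fewer than $\sum_{i\le w}\binom ni$ points. Then some nonzero multilinear polynomial $G$ of degree at most $w$ vanishes on it. The function $G^2P\pi$ is nonnegative and somewhere positive. But its mean is zero, because $G^2P$ has degree less than $n$. This is a contradiction.

The fraction in question is therefore at most $2^{-n}\sum_{i>w}\binom ni$. Since $2^{-n}\binom ni\le n^{-1/2}$, this is at most $\frac12+\frac{\ell+2}{2\sqrt n}\le\frac12+\ell^{-1/2}$.

*Claim 2: The automata in the lemma have at most $\exp(r^9)$ distinct sign behaviors.*

Pad each automaton to $r^3$ states. Its parameter vector $\theta$, consisting of the $C_k$ and the initial and final vectors, has dimension at most $2r^8$. For $a\in\Sigma$ and $\sigma\in\{\pm1\}^n$, let $P_{a,\sigma}(\theta)$ be the value that $f_B(a^\ell)$ would take if $\sigma(a)=\sigma$. It has degree at most $\ell+2$ in $\theta$, and at most $\ell$ in $\sigma$.

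These $m2^n$ polynomials in $\theta$ do not depend on the random choice of the $\sigma(a)$. By Theorem 9, the logarithm of their number of sign patterns is $O(r^8(n+\log r))=o(r^9)$.

Now fix a realizable pattern. The events that it gives the correct sign at $(a,\sigma(a))$ are independent over $a$. By Claim 1, each has probability at most $\frac12+\ell^{-1/2}$. By Hoeffding's inequality, their frequency exceeds this bound by $r^{-1/4}$ with probability at most $\exp(-2r^{9.5})$. A union bound over the patterns completes the proof. $\square$

### A.2. Proof of Theorem 8

For large $d$, put $\ell=2^{d+1}-1$, $n=\ell^3$ and $\kappa=\lceil n^{2/\beta}\rceil$. Draw a key $K$ and a signature key pair.

**The distribution.** Draw uniform $y,y'\in\{0,1\}^n$ and a uniform serial number in $\{0,1\}^\kappa$. Set $\sigma_k=(-1)^{y_ky'_k}$ and $\pi_k=\sigma_1\cdots\sigma_k$, with $\pi_0=1$. Let $M(\sigma)$ and $Z(\sigma)$ be the matrices of Section 4.1, so that $Z(\sigma)$ has entry $\pi_k\pi_{k'}$ for $k\le k'$.

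There are three *payloads*: $y$, $y'$, and the *hint* $(z_k,\pi_k\varphi_K(z_k))_{1\le k\le n}$, where the $z_k$ are fresh and uniform. Sign each payload together with its type and the serial number.

A *record* lists this triple, its signature, and the values of all wires of the verification circuit, padded to a common length. For each type, validity of a record is expressed by a 3-CNF formula of polynomial size. A *run* is a sequence of $T$ records, where $T$ is a sufficiently large polynomial in $\kappa$.

Replace each position of the tree by a *site*. At a leaf, the site is a run of copies of the hint record. At an internal node, it is a run of copies of the $y$ record followed by a run of copies of the $y'$ record. The resulting binary string is the example. Its length satisfies $\ell\le L\le\ell^{O(1)}$. Choose $c_1$ so that $L^{c_1}\le\ell$ and $c_1\log L\le d/2$.

**The target.** Parse an arbitrary string of length $L$ into records. Links now join consecutive records. A link compares the whole records if they belong to the same run, and their serial numbers otherwise. It is a seam if the compared bit vectors differ. A node owns the links inside its site, in addition to those it owned before, and $\bar E_i$ contains all links owned in its subtree.

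Take a prime $Q$ between $(L(d+1))^2$ and twice that number. For $0\le j\le d$, the gate $g_{j,e}$ tests whether an independent uniform linear form modulo $Q$ agrees on the two compared vectors. A seam passes with probability $1/Q$.

At an internal node, use (3) with $M(\sigma)$, where $\sigma$ is computed from the first record of each of its two runs. At a leaf, set $F_i=\chi_d(E_i)\widehat Z$, where $\widehat Z$ is the following upper triangular matrix. For $k\le k'$, decrypting $\pi_k\pi_{k'}$ from a hint record has logarithmic depth. By Barrington (1989), it is computed by a width-five branching program of polynomial length that reads one fixed input bit per step. Let step $s$ read its bit from record $s$ of the run, and let $\widehat Z(k,k')$ be the $\pm1$ output.

Finally, the *clause test* requires that, in every run, record $s$ satisfy clause $s$ of the appropriate validity formula. Set $f=F_{\mathrm{root}}(0,n)$ if this test passes. Set $f=0$ otherwise and on other lengths. On examples, $f=\pi_n=(-1)^{\langle y,y'\rangle}$.

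To bound the rank, unfold (3) towards the site containing a given cut, as in Lemma 4. In each of the at most $d+2$ terms, at most two gates straddle the cut, and each has rank at most $Q$. Each entry of the site's matrix has rank at most five, and the clause test has rank at most eight. Hence
$$\operatorname{rank}(f)\le40(L+1)(d+2)Q^2(n+1)^2=L^{O(1)}.$$

*Claim 1: The learner's queries can be answered without $K$, except with probability $o(1)$.*

We may draw $2^\ell$ training examples in advance. Their serial numbers are distinct with probability $1-o(1)$.

Suppose a query passes the clause test. A run without seams then consists of copies of one valid record. Call the query a *forgery* if the triple in some such record was not signed in the training sample. If it is not a forgery, every stretch of sites without seams carries the payloads of a single training example.

For these queries, the proofs of Lemma 5 and of the first claim of Lemma 6 apply, with that example taking the role of the constant letter. The only addition is that the induction in Lemma 5(2) can end at a leaf, where $\chi_d(E_i)=0$.

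Put $\gamma=\lfloor d/t\rfloor$. Simulate the learner by answering batch $s$ with $f^{[s\gamma]}$, and stop with output zero if a query is a forgery. Since $s\gamma\le d$, the gates of depth $d$ are exact. Each leaf therefore evaluates either to zero or to $Z(\sigma)$ for a known training example. So the answers do not require $K$.

The simulation has size $2^{O(\ell)}$ and needs only signing access and the verification key from the signature scheme. A forgery therefore occurs with probability $o(1)$.

Batch $s$ is independent of the gates of depth at least $(s-1)\gamma$. As in (4), each of its strings has more than $\gamma$ seams that are $(s-1)\gamma$-lucky with probability at most
$$(L(d+1)/Q)^{\gamma+1}\le L^{-d/t}.$$
There are at most $L^{d/(2t)}$ queries, and $t\le d$. Thus the real and simulated runs coincide with probability $1-o(1)$.

Now define the truncated loss
$$\Lambda(B)=\mathbb E\min\{(f_B(x)-\pi_n)^2,\,4^n\}.$$
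In the *ideal* experiment, we run the same simulation, but replace the bits $\pi_k\varphi_K(z_k)$ by independent uniform bits before signing. We do this in both training and test examples.

*Claim 2: In the ideal experiment, every WA with at most $2^\ell$ states has $\Lambda(B)\ge1-o(1)$.*

Fix the serial number, hint and signing coins of a test example. These are independent of $(y,y')$. Each run now depends on at most one of $y$ and $y'$, and there are at most $2\ell$ runs. Summing over the states at their boundaries shows that the matrix of values of $f_B$, indexed by $(y,y')$, has rank at most $\rho=2^{\ell(2\ell+1)}$.

The label matrix $((-1)^{\langle y,y'\rangle})$ has $2^n$ singular values, all equal to $2^{n/2}$. By the Eckart–Young theorem, the squared errors sum to at least $4^n-\rho2^n$. Truncating each term at $4^n$ preserves this bound, since one truncated term already contributes $4^n$. Hence $\Lambda(B)\ge1-\rho2^{-n}=1-o(1)$.

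To finish, we build a distinguisher for $\varphi$. It generates the signature keys and gates, forms examples from its challenge pairs, and runs the simulation. It then estimates $\Lambda(B)$ from $2^{6n}$ fresh examples. The estimate has variance at most $2^{-2n}$, and the distinguisher has size $2^{O(n)}\le2^{\kappa^\beta}$.

The learner's time bound limits $B$ to $2^\ell$ states. With uniformly labelled challenges, Claim 2 shows that the estimate is at least $1-o(1)$ with probability $1-o(1)$. By pseudorandomness, the same holds with real challenges. Claim 1 transfers this conclusion to the actual learner. The squared loss is at least $\Lambda(B)$, which proves the theorem. $\square$
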